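\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ltgc}{local-to-global consistency property}

\begin{document}

\title{\bf Consistency of Relations over Monoids\\ by Flipping a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K$ be a positive commutative monoid with at least two elements.
Atserias and Kolaitis proved that if pairwise consistent $\K$-relations over
a schema are always globally consistent, then the schema is acyclic, and that
the converse holds for all schemas exactly when $\K$ has the transportation
property. We give a simpler proof of this characterization. Both the
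necessity of acyclicity and the necessity of the transportation property are
derived from one construction: take a single relation, and flip one of its
binary columns before forming some of its marginals. The proof works directly
with the running intersection property. It needs no chordality or
conformality, no classification of minimal cyclic hypergraphs, and no transfer
of counterexamples between hypergraphs. It also yields their theorem on
consistency up to the free cover.
\end{abstract}

\section{Introduction}

When do partial descriptions that agree with one another come from a single
global description? For probability distributions on overlapping sets of
variables, this question was studied by Vorob'ev~\cite{Vor62}. For database
relations, it was studied by Beeri, Fagin, Maier, and
Yannakakis~\cite{BFMY83}. In both settings, the schemas on which pairwise
consistency guarantees global consistency turn out to be the acyclic ones.
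Atserias and Kolaitis obtained the same answer for bags~\cite{AK21} and, with
consistency taken up to normalization, for relations over positive
semirings~\cite{AK23}.

In~\cite{AK24}, Atserias and Kolaitis considered relations annotated with
elements of any non-trivial positive commutative monoid~$\K$. They proved
three theorems. First, the guarantee fails on every cyclic schema. Second, it
holds on all acyclic schemas if and only if it holds on the path with three
edges, and this happens if and only if $\K$ has the \emph{transportation
property} or, equivalently, the \emph{inner consistency property}. Third, if
pairwise consistency is strengthened to pairwise consistency \emph{up to the
free cover}, then the guarantee holds exactly on the acyclic schemas, whatever
$\K$ is. These are Theorems~2, 3, and~4 in the arXiv version of~\cite{AK24};
see~\cite{AK26} for later work that builds on the first two. We prove all three
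in full generality.

The simplest earlier proof known to us is the one in~\cite{AK24}. Most of its
effort goes into the first theorem, which takes four steps. Acyclicity is
replaced by chordality and conformality. A hypergraph that violates one of
these conditions is reduced to a cycle or to the family of all
$(n-1)$-element subsets of an $n$-element set, using a result
from~\cite{Bra16}. On these hypergraphs, a system of congruences in the style
of Tseitin~\cite{Tse68} gives a counterexample, whose pairwise consistency is
checked by counting solutions and rescaling annotations. Finally, the
counterexample is carried back through a sequence of vertex and edge
deletions. The same two families of hypergraphs drive the proofs
in~\cite{Vor62,AK23}. The second theorem uses a separate construction on the
path, and the third requires adapting the last two steps above.

Our proof rests on one observation, Lemma~\ref{lem:flip}: flipping a binary
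column of a relation does not change the marginals that omit that column. This
produces pairwise consistent collections whose witnesses are just the relation
itself and its flips, so there is nothing to count. To show that acyclicity is
necessary, we try to list the hyperedges greedily in a running intersection
order. If we get stuck, one flip gives a counterexample on the given
hypergraph. To show that the transportation property is necessary, we apply
the same flip to the path.

Several ingredients come from earlier work. On the path, our collection is the
one in~\cite{AK24} up to renaming values; our contribution is to see it as a
flip and to show that flips also handle all cyclic schemas. The sufficiency
arguments, which were already short, follow~\cite{AK24} and are included for
completeness. Gumm and Schr\"oder~\cite{GS01} had earlier related the
transportation property, which they call refinability, to the weak preservation
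of pullbacks, a categorical form of inner consistency. It is folklore that the
even and the odd bit strings have the same proper marginals, and
altering a parity in one place is the idea behind~\cite{Tse68}
and~\cite{CFI92}. The invariant of our greedy listing is the condition that
defines a \emph{hinge}~\cite{GJC94}, and proceeding one component at a time is
familiar from hypertree decompositions~\cite{GLS02}.

\section{Preliminaries}

\paragraph{Monoids and Relations}
A commutative monoid $\K=(K,+,0)$ is \emph{positive} if $p+q=0$ forces
$p=q=0$. All monoids in this paper have at least two elements. Let $X$ be a
finite set of attributes, each with a domain of values. An \emph{$X$-tuple}
$t$ picks a value $t(A)$ for each $A\in X$, and $t[Y]$ is its restriction to
$Y\subseteq X$. A \emph{$\K$-relation over $X$} is a map $R$ from $X$-tuples to
$K$ whose \emph{support} $R'=\{t:R(t)\neq0\}$ is finite. Its \emph{marginal} on
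$Y\subseteq X$ is the $\K$-relation over $Y$ given by
\[
R[Y](u)=\sum_{t\in R':\;t[Y]=u}R(t).
\]
We write $[n]$ for $\{1,\dots,n\}$ and $AB$ for $\{A,B\}$.

\begin{lemma}\label{lem:basic}
Let $\K$ be a positive commutative monoid, let $R$ be a $\K$-relation over
$X$, and let $Z\subseteq Y\subseteq X$. Then:
\begin{enumerate}\itemsep=0pt
\item[(a)] $R[Y][Z]=R[Z]$;
\item[(b)] $R[Y]'=\{t[Y]:t\in R'\}$;
\item[(c)] $(h\circ R)[Y]=h\circ(R[Y])$ for every homomorphism $h$ from $\K$
to a positive commutative monoid.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) regroups a finite sum. Part (b) holds because, by positivity, a
finite sum is non-zero exactly when one of its terms is. Part (c) holds
because homomorphisms preserve finite sums.
\end{proof}

\paragraph{Hypergraphs and Acyclicity}
A \emph{hypergraph}, or \emph{schema}, $H=(V,E)$ consists of a finite
non-empty family $E$ of finite non-empty sets of attributes, called
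\emph{hyperedges}, and their union~$V$. A list $X_1,\dots,X_k$ of distinct
hyperedges has the \emph{running intersection property} if for each
$i\in\{2,\dots,k\}$ there is $j<i$ with
\[
X_i\cap(X_1\cup\dots\cup X_{i-1})\subseteq X_j.
\]
We call $H$ \emph{acyclic} if some list of all its hyperedges has this
property, and \emph{cyclic} otherwise. This is one of the standard equivalent
definitions~\cite[Theorem~3.4]{BFMY83}, which~\cite{AK24} uses
interchangeably. It is the only one we use, and our proofs rely on no outside
result.

\section{Consistency and Flips}

\begin{definition}
Let $\K$ be a positive commutative monoid and let $H=(V,E)$ be a hypergraph.
A \emph{collection over $H$} consists of a $\K$-relation $R_X$ over $X$ for
each $X\in E$. Some $\K$-relations are \emph{consistent} if they are all
marginals of one $\K$-relation, called a \emph{witness}. A collection is
\emph{pairwise consistent} if every two of its members are consistent, and
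\emph{globally consistent} if all of them together are. We say that $H$ has
the \emph{\ltgc\ for $\K$-relations} if pairwise consistency implies global
consistency for all collections over $H$.
\end{definition}

By Lemma~\ref{lem:basic}(a), it makes no difference whether a witness may have
attributes beyond those of the relations it witnesses. The domains are not
part of $H$: as in~\cite{AK24}, a counterexample is free to choose them.

\subsection{Flips are Pairwise Consistent}

Let $W$ be a $\K$-relation over $V$ and let $A\in V$ have domain $\{0,1\}$.
The \emph{flip of $W$ at $A$} is the $\K$-relation $W^A$ defined by
$W^A(t)=W(t^A)$, where $t^A$ is $t$ with the bit $t(A)$ complemented. If
$A\notin X$, then $t\mapsto t^A$ permutes the tuples with any given
restriction to $X$, so $W^A[X]=W[X]$.

\begin{lemma}\label{lem:flip}
Let $\K$ be a positive commutative monoid, let $H=(V,E)$ be a hypergraph, and
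let $S\subseteq V$ be a non-empty set of attributes with domain $\{0,1\}$. Let
$W$ be a $\K$-relation over $V$ such that, for each hyperedge $X\supseteq S$,
the marginal $W^A[X]$ is the same for all $A\in S$. Then the following
collection is pairwise consistent:
\[
R_X=\begin{cases}
W^A[X] & \text{if $S\subseteq X$, where $A\in S$ is arbitrary,}\\
W[X] & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Take two hyperedges $X$ and $Y$. If neither contains $S$, then $W$ is a
witness for $R_X$ and $R_Y$. If both do, then $W^A$ is a witness for any
$A\in S$. If $Y$ does and $X$ does not, then $W^A$ is a witness for any
$A\in S\setminus X$.
\end{proof}

\subsection{Cyclic Schemas Always Fail}

\begin{theorem}[\cite{AK24}]\label{thm:necessary}
For every positive commutative monoid $\K$, every hypergraph with the \ltgc\
for $\K$-relations is acyclic.
\end{theorem}

The proof needs one notion and two lemmas. Let $H=(V,E)$ and $U\subseteq V$.
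Two hyperedges are \emph{$U$-adjacent} if they share an attribute outside $U$.
The connected components of the resulting graph on $E$ are the
\emph{$U$-components}. The \emph{boundary} of a $U$-component $F$ is the set
$U\cap\bigcup F$. We call $F$ an \emph{obstruction} if its boundary is
contained in some hyperedge of $H$, but in no member of $F$.

\begin{lemma}\label{lem:greedy}
If $H=(V,E)$ is cyclic, then for some $U\subseteq V$ some $U$-component is an
obstruction.
\end{lemma}

\begin{proof}
Suppose there is no obstruction. We list the hyperedges one by one, keeping
the running intersection property and the following invariant, where $U$ is
the union of the hyperedges listed so far:
\begin{center}
\emph{the boundary of each $U$-component is contained in a listed hyperedge.}
\end{center}
Any hyperedge can come first, since all boundaries are subsets of $U$.

While some hyperedge is unlisted, let $F$ be its $U$-component and let $S$ be
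the boundary of $F$. No member of $F$ is listed, because a listed hyperedge
lies inside $U$ and so forms a $U$-component by itself. By the invariant, $S$
is contained in a listed hyperedge $X$. Since $F$ is not an obstruction, $S$ is
also contained in some $Y\in F$. Append $Y$ to the list. The running
intersection property persists, as $Y\cap U\subseteq S\subseteq X$.

To check the invariant, let $G$ be a $(U\cup Y)$-component. It is a subset of
some $U$-component $F_0$. If $F_0=F$, then the boundary of $G$ is contained in
$S\cup Y=Y$. If $F_0\neq F$, then no member of $G$ meets $Y\setminus U$, so the
boundary of $G$ is contained in that of $F_0$, and hence in a listed
hyperedge. Thus all hyperedges get listed, and $H$ is acyclic.
\end{proof}

\begin{lemma}\label{lem:parity}
Let $H=(V,E)$ be cyclic and let $a$ be a non-zero element of a positive
commutative monoid $\K$. There is a pairwise consistent collection $(R_X)$ of
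$\K$-relations over $H$ such that some $R_X$ takes the value $a$, and no
$V$-tuple $t$ satisfies $t[X]\in R_X'$ for all $X\in E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:greedy}, some $U$-component $F$ is an obstruction. Let $S$
be its boundary, let $X_0$ be a hyperedge containing $S$, and let
$I=(\bigcup F)\setminus U$. No member of $F$ contains $S$, so $S\neq\emptyset$.
Moreover, every hyperedge that meets $I$ belongs to $F$, so the hyperedges
containing $S$ are disjoint from $I$.

Call a string $s\in\{0,1\}^S$ \emph{even} or \emph{odd} according to its
number of ones. For each even $s$, define a $V$-tuple $t_s$ by
\[
t_s(A)=\begin{cases}
s(A) & \text{if } A\in S,\\
s & \text{if } A\in I,\\
* & \text{otherwise,}
\end{cases}
\]
where $*$ is a dummy value. In words, each attribute in $S$ holds one bit of
$s$, and each attribute in $I$ holds all of $s$. Let $W$ take the value $a$ on
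the tuples $t_s$ and $0$ elsewhere.

Complementing any one bit is a bijection from the even strings to the odd
strings. Hence, for a hyperedge $X\supseteq S$ and any $A\in S$, the marginal
$W^A[X]$ takes the value $a$ on the tuples that are odd on $S$ and equal to $*$
on $X\setminus S$, and $0$ elsewhere. This does not depend on $A$, so
Lemma~\ref{lem:flip} gives a pairwise consistent collection $(R_X)$, and
$R_{X_0}$ takes the value $a$.

Suppose that $t[X]\in R_X'$ for all $X\in E$. Taking $X=X_0$ shows that $t[S]$
is odd. For each $Y\in F$ we have $R_Y=W[Y]$, so $t[Y]=t_{s_Y}[Y]$ for some
even string $s_Y$. If $Y,Z\in F$ are $U$-adjacent, then they share an attribute
$A\in I$, and $s_Y=t(A)=s_Z$. Since $F$ is connected, all the $s_Y$ are one
and the same even string $s$. The members of $F$ cover $S$, so $t[S]=s$ is
even, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
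Let $H$ be cyclic, pick $a\neq0$ in $\K$, and take the collection from
Lemma~\ref{lem:parity}. A witness to its global consistency would have a tuple
$t$ in its support, because one of its marginals takes the value $a$. By
Lemma~\ref{lem:basic}(b), we would have $t[X]\in R_X'$ for all $X\in E$, which
is impossible.
\end{proof}

\begin{example}
Let $n\geq3$, and let $H$ be the cycle of length $n$ or the family of all
$(n-1)$-element subsets of an $n$-element set. In both cases, if $U$ is a
hyperedge, then the other hyperedges form an obstruction with boundary $U$. On
the cycle, the construction gives the classical example in which one edge
asserts that two bits differ and all other edges assert that two bits agree.
On the second hypergraph, where~\cite{AK24} counts modulo $n-1$, parity is
enough because the attribute outside $U$ stores the whole string.
\end{example}

\section{The Transportation Property}

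\begin{definition}
Let $\K$ be a positive commutative monoid. It has the \emph{transportation
property} if, whenever $b_1+\dots+b_m=c_1+\dots+c_n$ in $\K$ with $m,n\geq1$,
there is an $m\times n$ matrix $(d_{ij})$ over $K$ with row sums
$b_1,\dots,b_m$ and column sums $c_1,\dots,c_n$. It has the \emph{inner
consistency property} if any two $\K$-relations $R$ over $X$ and $Q$ over $Y$
with $R[X\cap Y]=Q[X\cap Y]$ are consistent.
\end{definition}

Let $P_3$ be the hypergraph with hyperedges $AB$, $BC$, and $CD$.

\begin{theorem}[\cite{AK24}]\label{thm:main}
For every positive commutative monoid $\K$, the following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has the transportation property;
\item[(2)] $\K$ has the inner consistency property;
\item[(3)] all acyclic hypergraphs have the \ltgc\ for $\K$-relations;
\item[(4)] $P_3$ has the \ltgc\ for $\K$-relations.
\end{enumerate}
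\end{theorem}

\begin{proof}
(1) $\Longrightarrow$ (2). Let $R$ over $X$ and $Q$ over $Y$ have the same
marginal on $Z=X\cap Y$. For each $z\in R[Z]'$, consider the values $R(x)$ for
$x\in R'$ extending $z$, and the values $Q(y)$ for $y\in Q'$ extending $z$.
These two lists have the same sum, so they are the row and column sums of a
matrix $(d_{xy})$. Let $T$ take the value $d_{xy}$ on the $(X\cup Y)$-tuple
that extends both $x$ and $y$, and $0$ on the tuples that do not arise in this
way. By Lemma~\ref{lem:basic}(b), each $x\in R'$ indexes a row of exactly one
of these matrices, and each $y\in Q'$ a column of exactly one. Hence $T[X]=R$
and $T[Y]=Q$.

(2) $\Longrightarrow$ (3). Let $X_1,\dots,X_m$ list the hyperedges with the
running intersection property, and let $R_1,\dots,R_m$ be pairwise consistent
$\K$-relations over them. We build witnesses $T_i$ for $R_1,\dots,R_i$ over
$X_1\cup\dots\cup X_i$, starting with $T_1=R_1$. For $i\geq2$, the set
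$Z=X_i\cap(X_1\cup\dots\cup X_{i-1})$ is contained in some $X_j$ with $j<i$.
Lemma~\ref{lem:basic}(a) and the consistency of $R_j$ and $R_i$ give
$T_{i-1}[Z]=R_j[Z]=R_i[Z]$. By~(2), there is a witness $T_i$ for $T_{i-1}$ and
$R_i$, and by Lemma~\ref{lem:basic}(a) it is a witness for $R_1,\dots,R_i$.

(3) $\Longrightarrow$ (4). The list $AB,BC,CD$ shows that $P_3$ is acyclic.

(4) $\Longrightarrow$ (1). Given $b_1+\dots+b_m=c_1+\dots+c_n=a$, define $W$
over $\{A,B,C,D\}$ by
\[
W(i,0,0,i)=b_i\quad(i\in[m]),\qquad W(j,1,1,j)=c_j\quad(j\in[n]),
\]
and $W=0$ elsewhere. Both $W^B[BC]$ and $W^C[BC]$ take the value $a$ on
$(0,1)$ and $(1,0)$, and $0$ elsewhere. So Lemma~\ref{lem:flip} applies with
$S=BC$, and (4) gives a $\K$-relation $T$ over $\{A,B,C,D\}$ with
\[
T[AB]=W[AB],\qquad T[BC]=W^B[BC],\qquad T[CD]=W[CD].
\]
By Lemma~\ref{lem:basic}(b), every $t\in T'$ with $t(B)=0$ or $t(C)=1$ has the
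form $(i,0,1,j)$ with $i\in[m]$ and $j\in[n]$. Therefore the matrix
$d_{ij}=T(i,0,1,j)$ has row sums $T[AB](i,0)=b_i$ and column sums
$T[CD](1,j)=c_j$.
\end{proof}

Theorems~\ref{thm:necessary} and~\ref{thm:main} together give the
characterization.

\begin{corollary}
A positive commutative monoid $\K$ has the transportation property if and only
if the hypergraphs with the \ltgc\ for $\K$-relations are exactly the acyclic
ones.
\end{corollary}

\section{Consistency up to Covers}

A \emph{cover} of $\K$ is a surjective homomorphism $h:\K^*\to\K$ from a
positive commutative monoid $\K^*$. In the \emph{free cover}, $\K^*$ is the
monoid of finite multisets of non-zero elements of $K$ under multiset sum, and
$h$ adds up the members of a multiset in $\K$.

\begin{definition}
Let $h:\K^*\to\K$ be a cover. A collection of $\K$-relations over $H$ is
\emph{pairwise consistent up to $h$} if it equals $(h\circ R_X)$ for some
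pairwise consistent collection $(R_X)$ of $\K^*$-relations. If every such
collection of $\K$-relations is globally consistent, then $H$ has the
\emph{\ltgc\ up to $h$}.
\end{definition}

\begin{theorem}[\cite{AK24}]\label{thm:covers}
For every positive commutative monoid $\K$ and every hypergraph $H$, the
following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $H$ is acyclic;
\item[(2)] $H$ has the \ltgc\ up to the free cover of $\K$;
\item[(3)] $H$ has the \ltgc\ up to some cover of $\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Longrightarrow$ (2). The monoid $\K^*$ of multisets has the
transportation property. Indeed, if $b_1+\dots+b_m=c_1+\dots+c_n$, match the
occurrences of each element on the left bijectively with its occurrences on
the right, and let $d_{ij}$ consist of the occurrences in $b_i$ that are
matched into $c_j$. By Theorem~\ref{thm:main}, every pairwise consistent
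collection $(R_X)$ of $\K^*$-relations over $H$ has a witness $T$. By
Lemma~\ref{lem:basic}(c), $h\circ T$ is a witness for $(h\circ R_X)$.

(2) $\Longrightarrow$ (3). Take the free cover.

(3) $\Longrightarrow$ (1). Let $H$ be cyclic and let $h:\K^*\to\K$ be any
cover. Apply Lemma~\ref{lem:parity} to $\K^*$ and an element $a$ with
$h(a)\neq0$. The collection $(h\circ R_X)$ is pairwise consistent up to $h$,
and one of its members takes the value $h(a)$. A witness to its global
consistency would thus have a tuple $t$ in its support. By
Lemma~\ref{lem:basic}(b), we would have $t[X]\in(h\circ R_X)'\subseteq R_X'$
for every hyperedge $X$, which is impossible.
\end{proof}

\section{Concluding Remarks}

The two conditions in the characterization are necessary for the same reason.
After a flip, a global witness has to match tuples of $W$ that carry different
strings on $S$. On the path, the two outer hyperedges share no attribute, and
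the matching is a solution to a transportation problem. In an obstruction, the
hyperedges are linked by attributes that record the string, and no matching
exists.

Our counterexamples may use larger domains than the earlier ones. If all
hyperedges have at most $r$ attributes, then those of~\cite{AK24} use at most
$r$ values per attribute. Ours use up to $2^{r-1}$ values per attribute, and
have at most $2^{r-1}$ tuples per relation. None of the three theorems
restricts the size of the domains.

We end with a question that our proof does not answer. Which acyclic
hypergraphs can take the place of $P_3$ in Theorem~\ref{thm:main}? In
particular, can the hypergraph that consists of three disjoint hyperedges?

\end{document}
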